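# Bounded Algebraic Complexity Forces Group Structure

Claude

*Autonomous unpublished manuscript*

## An Idempotent Theorem and an Occam's Razor for Quasigroups

**Abstract.** Huh, Horesh and Jeong measure the algebraic complexity of a binary operation by the least parameter sensitivity of an exact factorization of its table. They prove that a quasigroup of order $n$ has complexity at least $3n^2$, with equality exactly for group isotopes. We prove a structure theorem for quasigroups whose complexity is within *any constant factor* of this floor. Apart from an arbitrarily small fraction of its entries, such a table is a union of boundedly many subtables of groups. It can therefore be approximated using $O(n\log^2 n)$ bits and learned from $O(n\log^2 n)$ random entries. Counting associative triples cannot give this structure: by work of Gowers–Long and Green, that hypothesis yields only approximate multiplication in a metric group. The proof extracts unitary matrices from an arbitrary factorization of bounded sensitivity, then shows that exact reconstruction of a Boolean target makes their multiplication discrete.

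## 1 Introduction

Does sensitivity minimization act as an Occam's razor on symbolic data? Huh (2025) fitted operation tables by traces of products of matrix embeddings, and observed that tables admitting less sensitive fits were completed from fewer entries. Huh, Horesh and Jeong (2025) call the least sensitivity of an exact fit the *algebraic complexity* $\mathcal H_{\inf}(\delta)$. They characterize the tables at the floor $3n^2$ and note that the quasigroups among them have short descriptions.

A complexity measure should also describe objects that are simple without being the simplest. For example, the direct product of a group with a fixed quasigroup has complexity $O(n^2)$, as one sees by tensoring with the regular representation. We ask what the bound $\mathcal H_{\inf}(\delta)\le Kn^2$ forces for an arbitrary constant $K$. When $K$ is large, the inequalities behind the floor are far from equality, and the factor slices need not resemble unitary matrices.

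### 1.1 Background: Partial Associativity and Idempotent Theorems

**Partial associativity.** Gowers and Long (2020) proved that a table with a positive proportion of associative triples has a dense part that approximately embeds in a metric group. Green (2020) showed that the approximation is necessary: rounded multiplication on a fine net in $\mathrm{SO}(3)$ has no dense part that agrees with a group operation. We use the Gowers–Long theorem as a starting point. The main work is to remove the approximation under our hypothesis.

**Idempotent theorems.** Cohen (1960), Green and Sanders (2008), and Sanders (2011) decompose Boolean functions of bounded Fourier algebra norm into boundedly many cosets. For the matrix analogue, see Goh and Hatami (2025) and arXiv:2607.14316. Gowers and Hatami (2017) recover representations from matrix-valued functions on a known group. In our setting, the groups must themselves be constructed from the table. We borrow from Green and Sanders the principle that a continuous, almost Boolean function is nearly constant along chains of small steps.

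### 1.2 Our Contributions

- **Bounded Models (Section 3):** A factorization of bounded sensitivity can be truncated to bounded matrices, with an error bound that depends essentially on a finite coloring of the labels.
- **Unitary Models (Section 4):** Every dense part of the table contains a dense piece represented by unitary matrices. Their products can be made arbitrarily well clustered without degrading the constants that relate them to the table.
- **Group Structure and Compression (Section 5):** If $\mathcal H_{\inf}(\delta)\le Kn^2$, the table differs in at most $\varepsilon n^2$ entries from a union of $M(K,\varepsilon)$ group subtables (Theorem 7). This gives near-linear description length and sample complexity (Corollary 8).

## 2 Theoretical Framework

### 2.1 Modeling Framework

Let $(Q,\circ)$ be a quasigroup of order $n$, with structure tensor $\delta_{abc}=\mathbb I_{\{a\circ b=c\}}$. We call $a$ a row, $b$ a column, $c$ a symbol, and $(a,b)$ a cell. Supported triples are identified with their cells.

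For matrices of any size, put $\operatorname{Tr}=\frac1n\operatorname{Trace}$, $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$ and $\|X\|^2=\langle X,X\rangle$. For families $\Theta=(A,B,C)$ of complex $n\times n$ matrices, set
$$T_{abc}(\Theta)=\operatorname{Tr}(A_aB_bC_c),\qquad \mathcal H(\Theta)=n^2\,\mathbb E\big(\|A_aB_b\|^2+\|B_bC_c\|^2+\|C_cA_a\|^2\big).\tag{1}$$
The average can be taken over $Q^3$ or over $\operatorname{supp}\delta$, since their pair marginals agree. Define $\mathcal H_{\inf}(\delta)=\inf\{\mathcal H(\Theta):T(\Theta)=\delta\}$.

### 2.2 Formal Definitions

A subset of a group is *symmetric* if it contains the identity and is closed under inversion.

**Definition 1 (Group Patch).** Let $\mathbb A$ be a symmetric subset of a group, with $|\mathbb A|\le Mn$ and $|\mathbb A^2|\le M|\mathbb A|$. Given $X,Y,Z\subseteq Q$ and injections $\alpha:X\to\mathbb A$, $\beta:Y\to\mathbb A$, $\gamma:Z\to\mathbb A^2$, the set
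$$P=\{(a,b,c)\in X\times Y\times Z:\ \alpha(a)\beta(b)=\gamma(c)\}$$
is an *$M$-patch*.

A patch contains *all* solutions of its group equation. Its intersection with a box, meaning a product of label sets, is again an $M$-patch.

**Asymptotic conventions.** Except in Theorem 7 and Corollary 8, we consider a sequence of targets with $n\to\infty$, having exact factorizations with $\mathcal H\le Kn^2$. Limits and inequalities are understood along a fixed nonprincipal ultrafilter. A *constant* is independent of the sequence index. The constants hidden by $O(\cdot)$ and $\gtrsim$ may depend on constants chosen earlier. A set of labels is *dense* if it has size $\gtrsim n$. A set of cells or triples is *dense* if it has size $\gtrsim n^2$.

**Definition 2 (Regular Majorant).** A function on $Q^2$ is *regular* if, for every constant $\theta>0$, it is within $\theta$ in normalized $L^1$ of a step function with $O(1)$ classes on each side. A *regular majorant* is a sum
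$$e(a,b,c)=h_1(a,b)+h_2(b,c)+h_3(c,a)$$
of nonnegative regular functions. Its *mass* is its mean.

Call a set of triples *Latin* if any two coordinates determine the third. For a regular majorant $e$ and a constant $\theta>0$, there are an $O(1)$-coloring of the labels and a union $\mathcal G$ of products of color classes such that
$$e(t)\le0.01\ \Longrightarrow\ t\in\mathcal G\ \Longrightarrow\ e(t)\le0.02\tag{2}$$
for all but $\theta n^2$ triples $t$ of any Latin set. Indeed, threshold a sufficiently accurate step approximation at $0.015$ and apply Markov's inequality.

**Definition 3 (Small and Separated Sets).** A *metric group* has a bi-invariant metric, possibly taking the value $\infty$. A subset is *$r$-small* if $O(n)$ balls of radius $r$ cover it. A family is *$r$-separated* if members with distinct indices have distance at least $r$.

### 2.3 Published Results Used

**Fact A** (Gowers and Long, 2020, Theorem 1.9). Suppose a partial Latin square on three sets of size $n$ contains $\gtrsim n^5$ *octahedra*, that is, pairs of identically labeled rectangles, with degeneracies allowed. For each constant $R$, there are $R$-separated families $(x_a),(y_b),(z_c)$ in a metric group such that $d(x_ay_b,z_c)\le1$ on a dense set of its triples.

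**Fact B** (Tao and Vu, 2006, Section 6.4). A dense bipartite graph with parts of size at most $n$ has dense vertex sets $X',Y'$ such that every pair in $X'\times Y'$ is joined by $\gtrsim n^2$ paths of length three in the graph.

**Fact C** (Breuillard, Green and Tao, 2012, Theorem 2.10 and the globalization of coset nilprogressions in Appendix C). Let $\mathbb A$ be a finite symmetric subset of a local group, with $\mathbb A^{200}$ well defined. Suppose $\mathbb A^2$ is covered by $O(1)$ left translates of $\mathbb A$ by elements of $\mathbb A^3$. Then there are a symmetric $\mathbb A'\subseteq\mathbb A^4$ with $|\mathbb A'|\gtrsim|\mathbb A|$, a group $G$, and an injection $\iota:(\mathbb A')^2\to G$ with $\iota(xy)=\iota(x)\iota(y)$ for all $x,y\in\mathbb A'$.

## 3 Bounded Models and Coarse Coordinates

The objective (1) controls products of slices, while individual slices can be very large. We first remove the large parts.

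**Lemma 1 (Bounded Model).** For every constant $\theta>0$, there are families $A,B,C$ of operator norm $O(1)$ and a family $C^\circ$ such that:

1. $|\delta_{abc}-\operatorname{Tr}(A_aB_bC_c)|\le e_0(a,b,c)$ on all of $Q^3$, for a regular majorant $e_0$ of mass at most $\theta$.
2. $\sum_c|\operatorname{Tr}(NC_c^\circ)|^2=O(\|N\|^2)$ for all $N$, and $\|\mathbb E\,C_c^\circ C_c^{\circ\dagger}\|_{\rm op}=O(1)$.
3. The mean of $|\operatorname{Tr}(A_aB_bC^\circ_c)-1|$ over $\operatorname{supp}\delta$ is at most $\theta$.

**Lemma 2 (Coarse Coordinates).** Suppose $|\operatorname{Tr}(A_aB_bC_c^\circ)-1|\le0.01$ on a dense set $E\subseteq\operatorname{supp}\delta$. There are $10^5$-separated families $(x_a),(y_b),(z_c)$ in a metric group, a box $X\times Y$, and a dense $E'\subseteq E$ over this box, such that $d(x_ay_b,z_c)\le1$ on $E'$. Moreover,
$$\{x_ay_b\},\qquad\{x_ax_{a'}^{-1}\},\qquad\{y_b^{-1}y_{b'}\}\qquad(a,a'\in X,\ b,b'\in Y)$$
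are $200$-small.

*Proof Sketch.* For Lemma 1, truncate at successive scales. Each error is bounded by inner products of bounded vectors, which are regular. For Lemma 2, Cauchy–Schwarz produces many octahedra, so Fact A applies. Full proofs are in Appendix A.

## 4 Unitary Models at Every Accuracy

Fix coordinates as in Lemma 2. A *cluster* is a set of cells of $X\times Y$ whose products $x_ay_b$ lie in a ball of radius $1000$. It meets each row and column at most once.

A *product form* is a function $F(a,b)=A'_aB'_b\in\mathbb C^{n\times n}$ on $X\times Y$, where the factors have operator norm $O(1)$ and arbitrary inner dimension. It is *tight* if, for every constant $\theta>0$, its values on any cluster are covered by $O(1)$ balls of radius $\theta$, uniformly over clusters.

**Lemma 3 (Tight Part).** There is a decomposition $A_aB_b=D(a,b)+W(a,b)$ on $X\times Y$ such that:

1. For every constant $\theta>0$, some tight product form $F$ has $\mathbb E\|D-F\|^2\le\theta$.
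2. For any $O(n)$ disjoint clusters $\mathcal C_i$ and matrices with $\|N_i\|=O(1)$,
$$\sum_i\sum_{p\in\mathcal C_i}|\operatorname{Tr}(W(p)N_i)|=o(n^2).$$

For $\mathbf a\in X^m$, write $A_{\mathbf a}$ for $m^{-1/2}$ times the vertical stack of the $A_{a_i}$. For $\mathbf b\in Y^m$, write $B_{\mathbf b}$ for $m^{-1/2}$ times the horizontal stack of the $B_{b_j}$. Stacking preserves operator norm bounds.

**Lemma 4 (Amplification).** Let $F$ be a tight product form and $\theta>0$ a constant. There is a product form $F'(a,b)=\hat A_a\Sigma\hat B_b$, with $\Sigma$ square and all three factors of operator norm $O(1)$, such that $\mathbb E\|F-F'\|^2\le\theta$ and the following holds. For every constant $\eta>0$ and every sufficiently large constant $m$, there are sets of *typical* tuples, of measure at least $1-\eta$ in $X^m$ and $Y^m$, for which:

1. $\|\hat A_{\mathbf a}^\dagger\hat A_{\mathbf a}-I\|\le\eta$ and $\|\hat B_{\mathbf b}\hat B_{\mathbf b}^\dagger-I\|\le\eta$.
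2. If each cell $(a_i,b_j)$ is confined to a prescribed cluster, the pairs $(\hat A_{\mathbf a}\hat B_{\mathbf b},\hat A_{\mathbf a}\Sigma\hat B_{\mathbf b})$ fall into $O(1)$ sets of diameter at most $\eta$ in each coordinate.

**Proposition 5 (Unitary Model).** Let $E_0\subseteq\operatorname{supp}\delta$ be dense. There are constants $\rho,\kappa>0$ and a regular majorant $e$ with the following property. For every constant $\eta>0$, there are dense label sets $X,Y,Z$, $100\rho$-separated families of unitaries $(u_a),(v_b),(w_c)$ of a common size, functions $\phi_c$ on their unitary group, and $E\subseteq E_0\cap(X\times Y\times Z)$, such that:

- **(a)** $|E|\ge\kappa|X||Y|$. On $E$, we have $e\le0.01$ and $\|u_av_b-w_c\|\le\rho$.
- **(b)** The sets $\{u_av_b\}$ and $\{v_bv_{b'}^{-1}\}$ are $\eta$-small.
- **(c)** $|\phi_c(I)-1|\le0.05$ and $|\phi_c(s)-\phi_c(s')|\le\|s-s'\|/(1000\rho)$.
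- **(d)** Uniformly over unitaries $s$, all but $o(n^2)$ triples of the Latin set
$$\Delta_s=\{(a,b,c)\in X\times Y\times Z:\|u_av_b-w_cs\|\le20\rho\}$$
satisfy $|\delta_{abc}-\phi_c(s)|\le e(a,b,c)+0.04$.

It is essential that $\rho$ and $\kappa$ are independent of $\eta$.

*Proof Sketch.* Lemma 3 follows by orthogonal projection, in the spirit of the compact/weakly mixing splitting of ergodic theory. Lemma 4 combines sampling with balanced truncation (Moore, 1981). If two products of near-isometries agree, their factors differ by a unitary, which gives $u_a$ and $v_b$. Long tuples provide the accuracy $\eta$, while blocks of fixed length control $\kappa$. Full proofs are in Appendix B.

## 5 Group Structure and Functional Compression

**Proposition 6 (One Patch).** For every dense $E_0\subseteq\operatorname{supp}\delta$ and constant $\varepsilon>0$, some $O(1)$-patch $P$ satisfies
$$\varepsilon|P\cap E_0|-|P\setminus\operatorname{supp}\delta|\gtrsim n^2.$$

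*Proof Sketch.* The sampling method of Croot and Sisask (2010) gives many shifts $s$ that preserve the distribution of $u_av_b$, together with the colors in (2). For these shifts, (d) makes $\phi_c(s)$ almost Boolean. By (c), it stays near $1$ along chains of small shifts. Each new chain endpoint accounts for a fixed fraction of the table, so the chains stop reaching new points. Their endpoints form a local normal subgroup with a finite quotient, to which Fact C applies. The full proof is in Appendix C.

**Theorem 7 (Structure of Bounded Algebraic Complexity).** For all $K,\varepsilon>0$, there is $M=M(K,\varepsilon)$ such that every quasigroup of order $n$ with $\mathcal H_{\inf}(\delta)\le Kn^2$ admits $M$-patches $P_1,\dots,P_M$ with
$$\big|\operatorname{supp}\delta\ \triangle\ (P_1\cup\dots\cup P_M)\big|\le\varepsilon n^2.$$

*Proof.* Assume $\varepsilon\le1$. We claim that there is $M$ such that, for every such target and every $E_0\subseteq\operatorname{supp}\delta$ with $|E_0|\ge\varepsilon n^2$, some $M$-patch satisfies
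$$\varepsilon|P\cap E_0|-|P\setminus\operatorname{supp}\delta|\ge n^2/M.\tag{3}$$
Otherwise, take a counterexample for each integer $M$. Their orders tend to infinity, since a single triple is a patch. They have exact factorizations with $\mathcal H\le(K+1)n^2$, so Proposition 6 gives a contradiction.

Apply (3) repeatedly, with $E_0$ the uncovered part of $\operatorname{supp}\delta$. After at most $M$ steps, fewer than $\varepsilon n^2$ triples remain. Summing (3) shows that at most $\varepsilon n^2$ unsupported triples were included. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

**Corollary 8 (Occam's Razor).** For all $K,\varepsilon>0$ and $n\ge2$, there is a class of $2^{O_{K,\varepsilon}(n\log^2n)}$ operations on $Q$ such that every quasigroup with $\mathcal H_{\inf}(\delta)\le Kn^2$ agrees with one of them outside $\varepsilon n^2$ cells. Consequently, $O_{K,\varepsilon}(n\log^2n+\log(1/\xi))$ uniformly random entries suffice to predict a $1-2\varepsilon$ fraction of the table with probability $1-\xi$.

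*Proof.* We first encode an $M$-patch. Given $g_1,\dots,g_j\in\mathbb A^2$, join $x$ to $g_ix$ whenever both belong to $\mathbb A$. Suppose this graph has $t>1$ components. At least $t/2$ of them have size at most $|\mathbb A|/2$. A random $g\in\mathbb A^2$ sends a chosen point of such a component into another component with probability at least $1/(2M)$. Hence some additional generator reduces the number of components by at least $t/(8M)$. Thus $O_M(\log n)$ generators connect the graph.

Record the partial injections $x\mapsto g_ix$ on $\mathbb A^2$, the subset $\mathbb A$, its identity, and the three label maps. This takes $O_M(n\log^2n)$ bits. For $x,y\in\mathbb A$, a path from $1$ to $x$ in $\mathbb A$ can be followed from $y$ inside $\mathbb A^2$, and it ends at $xy$. The record therefore determines the patch.

Given the patches of Theorem 7, predict each cell using the first patch defined there, and a fixed symbol if there is none. Every error occurs at a cell of the symmetric difference. The learning statement follows from empirical risk minimization over this class, Hoeffding's inequality and a union bound, as in the counting argument of Blumer et al. (1987). ∎

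## 6 Conclusion

Algebraic complexity controls group structure far above its floor. Any constant bound on $\mathcal H_{\inf}(\delta)/n^2$ confines almost all of a quasigroup's table to boundedly many exact group laws.

**Broader ML Implications.** The hypothesis concerns one continuous penalty on a model with $3n^3$ parameters. It yields approximate descriptions of near-linear length, whereas a typical quasigroup requires $\Theta(n^2\log n)$ bits. This establishes a link between low algebraic complexity and learnability beyond group isotopes.

**Limitations and Future Work.** The proof gives no explicit bound on $M(K,\varepsilon)$, and it uses cancellation throughout. We do not claim a converse. Corollary 8 is approximate and information-theoretic. It does not address efficient learning, or exact recovery by the sensitivity minimizer as posed by Huh (2026).

## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.* 24, 1987.
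- E. Breuillard, B. Green, T. Tao. The structure of approximate groups. *Publ. Math. IHÉS* 116, 2012.
- P. Cohen. On a conjecture of Littlewood and idempotent measures. *Amer. J. Math.* 82, 1960.
- E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *GAFA* 20, 2010.
- M. Goh, H. Hatami. Block complexity and idempotent Schur multipliers. arXiv:2506.21752, 2025. See also *A characterization of idempotent Schur multipliers*, arXiv:2607.14316, 2026.
- W. T. Gowers, O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sb. Math.* 208, 2017.
- W. T. Gowers, J. Long. Partial associativity and rough approximate groups. *GAFA* 30, 2020; arXiv:1904.08732.
- B. Green. On a conjecture of Gowers and Long. *Bull. London Math. Soc.* 52, 2020.
- B. Green, T. Sanders. A quantitative version of the idempotent theorem in harmonic analysis. *Ann. of Math.* 168, 2008.
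- D. Huh. Discovering group structures via unitary representation learning. *ICLR*, 2025; see also arXiv:2402.17002.
- D. Huh. Open problem: Separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.
- D. Huh, L. Horesh, H. Jeong. Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization. arXiv:2511.23152, 2025.
- B. Moore. Principal component analysis in linear systems. *IEEE Trans. Automat. Control* 26, 1981.
- T. Sanders. A quantitative version of the non-abelian idempotent theorem. *GAFA* 21, 2011.
- T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## Appendix A: Deferred Proofs for Section 3

### A.1 Auxiliary Lemmas

**Lemma 9 (Rounding).** Let $(\xi_i)$ and $(\zeta_j)$ be finite families in the unit ball of a Hilbert space, and let $\theta>0$.

1. The set $\{\mathbb E_jf_j\zeta_j:|f_j|\le1\}$ is covered by $O_\theta(1)$ balls of radius $\theta$.
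2. The function $\langle\xi_i,\zeta_j\rangle$ is within $\theta$ in normalized $L^2$ of a step function with $O_\theta(1)$ classes on each side.

*Proof.* Let $\Pi$ be the spectral projection of $\mathbb E\,\zeta_j\zeta_j^\dagger$ for eigenvalues above $\theta^2/4$. Its rank is at most $4/\theta^2$, and $\mathbb E_j|\langle\xi,(I-\Pi)\zeta_j\rangle|^2\le\theta^2/4$ for every unit vector $\xi$. In both statements we may therefore project by $\Pi$, at a cost of $\theta/2$. Then round to a finite net. ∎

In particular, $\|A_aB_b\|^2=\langle A_a^\dagger A_a,B_bB_b^\dagger\rangle$ and its square root are regular whenever the factors have rank at most $n$ and operator norm $O(1)$.

We also use the following **packing principle**. If every element of a set is within $t$ of a $\gtrsim1/n$ fraction of some fixed finite indexed family, then the set is $2t$-small. Indeed, elements at distance greater than $2t$ use disjoint parts of that family.

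**Lemma 10 (Metric Balog–Szemerédi–Gowers).** Let $(x_a),(y_b)$ be $1000r$-separated families of at most $n$ elements. If $\{x_ay_b:(a,b)\in E\}$ is $r$-small for a dense $E$, then some box contains a dense part of $E$ and has $\{x_ay_b\}$, $\{x_ax_{a'}^{-1}\}$ and $\{y_b^{-1}y_{b'}\}$ all $200r$-small.

*Proof.* Discard rows of low degree, so that every remaining row has degree $\gtrsim n$, and apply Fact B. For $(a,b)\in X'\times Y'$, each path gives
$$x_ay_b=(x_ay_{b'})(x_{a'}y_{b'})^{-1}(x_{a'}y_b).$$
Replace the three factors by centers of covering balls. By separation, different paths give different triples of centers. The packing principle shows that the products over $X'\times Y'$ are $6r$-small.

Let $Y$ consist of the columns having at least $\theta n$ neighbors in $X'$. For a small constant $\theta$, the box $X'\times Y$ contains a dense part of $E$. Apply the same reasoning successively to
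$$x_ax_{a'}^{-1}=(x_ay_b)(x_{a'}y_b)^{-1},\qquad x_ay_b=(x_ax_{a'}^{-1})(x_{a'}y_b),\qquad y_b^{-1}y_{b'}=(x_ay_b)^{-1}(x_ay_{b'}).$$
The free variables are, respectively, $b\in Y'$, a neighbor $a'\in X'$ of $b\in Y$, and $a\in X'$. The resulting radii are $24r$, $50r$ and $200r$. ∎

### A.2 Proof of Lemma 1

Say that a family has *row bound* $L$ if $\mathbb E\,A_aA_a^\dagger\preceq LI$.

**Cutting the averages.** Let $q$ be the spectral projection of $\mathbb E\,B_bB_b^\dagger$ for eigenvalues above $L$. Replacing $B_b$ by $(I-q)B_b$ gives row bound $L$ and increases none of the three averages in (1). It subtracts $\operatorname{Tr}((A_aq)B_bC_c)$ from the output, where
$$\mathbb E\|A_aq\|^2\le L^{-1}\mathbb E\|A_aB_b\|^2\le K/L.$$

Put $L_j=4^jL$. Apply this cut to all three families at the levels $L_j$, starting above all eigenvalues and descending to $j=0$. Call the result $\Theta_0$. Then $\delta-T(\Theta_0)$ is a sum of three terms for each $j$. Up to a cyclic permutation, each is $T(A',B',C')$, where all row bounds are at most $L_{j+1}$ and
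$$\mathbb E\|A'_a\|^2\le K/L_j,\qquad\mathbb E\|B'_bC'_c\|^2\le K.\tag{4}$$

**Cutting the slices.** Consider any triple $\Theta$ with row bound $L$. Obtain $\Theta^{[M]}$ by deleting all singular values above $M$. This increases no row bound or product norm.

Pass from level $2M$ to level $M$ one family at a time. For the first family, this removes $A_aq_a$, where $q_a$ is a projection with $\operatorname{Tr}q_a\le\|A_a\|^2/M^2$. The change in output is at most
$$\|q_aB_b\|\,\|C_cA_a\|\le\tfrac M2\|q_aB_b\|^2+\tfrac1{2M}\|C_cA_a\|^2.\tag{5}$$
Here $\mathbb E\|q_aB_b\|^2\le L^2/M^2$ and $\mathbb E\|C_cA_a\|^2\le L^2$. By Lemma 9, the right side is a regular majorant, of mass at most $L^2/M$.

A sum of regular majorants with uniformly summable masses is regular. Summing over the levels $2^iM$ therefore bounds $|T(\Theta)-T(\Theta^{[M]})|$ by a regular majorant of mass at most $6L^2/M$.

Apply this to each term in (4), choosing a constant level $M_j$ for which the mass is at most $L_j^{-1/2}$. The truncated term is bounded by
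$$\tfrac12L_j^{1/2}\|A'_a\|^2+\tfrac12L_j^{-1/2}\|B'_bC'_c\|^2,$$
evaluated on the truncated slices. This is a regular majorant of mass at most $KL_j^{-1/2}$. Summing over $j$ proves statement 1 for $(A,B,C)=\Theta_0^{[M]}$, with first $L$ and then $M$ large.

**The family $C^\circ$.** Let $C'$ be the third family of $\Theta_0$. The map $N\mapsto(\operatorname{Tr}(NC'_c))_c$ has squared Hilbert–Schmidt norm at most $Ln$. Let $\Pi$ project away from its left singular vectors with singular values above $L$. There are at most $n/L$ of them. Set $C_c^\circ=\sum_{c'}\Pi_{cc'}C'_{c'}$.

Mixing a family by $\Pi$ increases neither its row bound nor the averages in (4). This gives statement 2. On $\operatorname{supp}\delta$, we have $(\Pi\delta)_{abc}=\Pi_{cc}\in[0,1]$, with mean at least $1-1/L$. By (4) and Cauchy–Schwarz, $\Pi(\delta-T(\Theta_0))$ has mean absolute value at most $6K/\sqrt L$ there. Finally, (5) shows that cutting the first two families directly at level $M$ costs at most $2L^2/M$ in mean. This proves statement 3. ∎

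### A.3 Proof of Lemma 2

Since $\sum_E\operatorname{Re}\operatorname{Tr}(A_aB_bC_c^\circ)\gtrsim n^2$, Cauchy–Schwarz gives
$$n^3\lesssim\sum_b\Big\|\sum_{(a,c):(a,b,c)\in E}C_c^\circ A_a\Big\|^2=\sum_{c,c',a,a'}R_{cc',aa'}\,G_{cc',aa'}.$$
Here $G_{cc',aa'}=\operatorname{Tr}(C_c^{\circ\dagger}C_{c'}^\circ A_{a'}A_a^\dagger)$, and $R_{cc',aa'}$ indicates that $(a,b,c),(a',b,c')\in E$ for some $b$.

Write $|\cdot|_p$ for unnormalized Schatten norms. The row bound on $C^\circ$ gives
$$|G|_1\le\Big(\sum_{c,c'}\|C_c^{\circ\dagger}C_{c'}^\circ\|^2\sum_{a,a'}\|A_{a'}A_a^\dagger\|^2\Big)^{1/2}=O(n^2).$$
Summing first over $c'$ and using Lemma 1(2) gives $|G|_2^2=O(n^3)$. Hence $|G|_{4/3}\le(|G|_1|G|_2)^{1/2}=O(n^{7/4})$, and Hölder's inequality gives $|R|_4^4\gtrsim n^5$.

The quantity $|R|_4^4$ counts octahedra when $E$ is viewed with coordinates $(a,c)$ and labels $b$. Fact A supplies $10^5$-separated families with $d(x'_az_c,y_b)\le1$ on a dense subset. Set $x_a=(x'_a)^{-1}$ and apply Lemma 10. ∎

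## Appendix B: Deferred Proofs for Section 4

### B.1 Proof of Lemma 3

Work in the Hilbert ultraproduct $\mathcal V$ of matrix-valued functions on $X\times Y$, with $\|F\|_{\mathcal V}^2=\lim\mathbb E\|F(p)\|^2$. Concatenating factors shows that product forms make up a linear subspace. It also shows that $1/n$ times a sum of $O(n)$ product forms with uniformly bounded factors is a product form.

Tight product forms make up a subspace $\mathcal T$. Let $D$ be the orthogonal projection of $(a,b)\mapsto A_aB_b$ onto $\overline{\mathcal T}$. Then $W$ is orthogonal to $\mathcal T$ and is a limit of product forms.

For cells $p=(a,b)$ and $p'=(a',b')$, put
$$d(p,p')=d(x_ay_b,x_{a'}y_{b'})=d(x_{a'}^{-1}x_a,\ y_{b'}y_b^{-1}).$$
A ball of radius $2\cdot10^4$ contains at most one cell per row. Thus
$$\lim n^{-3}\sum_{d(p,p')\le10^4}|\langle F(p),F'(p')\rangle|\le\|F\|_{\mathcal V}\|F'\|_{\mathcal V}.\tag{6}$$
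We claim that
$$\sum_{d(p,p')\le2000}|\langle W(p),W(p')\rangle|=o(n^3).\tag{7}$$

Call $(a,a')$ *popular* if it occurs in at least $\theta n$ terms of (7). The other pairs account for at most $\theta n^3$ terms. By (6) and approximation of $W$ by bounded functions, their normalized contribution tends to zero with $\theta$. It therefore suffices to treat popular pairs for fixed $\theta$.

By the packing principle, the popular pairs split into $O(n)$ sets $I_g$, on which $x_{a'}^{-1}x_a$ is within $4000$ of a center $g$. Let $J_g$ consist of the pairs $(b,b')$ with $y_{b'}y_b^{-1}$ within $6000$ of $g$. Each $I_g$ and $J_g$ is a partial matching. The rectangles $I_g\times J_g$ are disjoint, cover the popular terms, and satisfy $d(p,p')\le10^4$.

Fix $\tau>0$ and a product form $G(a,b)=A'_aB'_b$ within $\tau$ of $W$. The identity
$$\langle G(p),G(p')\rangle=\operatorname{Tr}\big((A_a'^\dagger A'_{a'})(B'_{b'}B_b'^\dagger)\big)$$
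expresses its Gram function on each rectangle as an inner product of bounded vectors. By Lemma 9, this function is within $\tau$ in mean of a step function with $O(1)$ steps. Let $\omega(p,p')$ be the conjugate phase of that step function, and zero outside the rectangles. Define
$$(\mathcal KF)(p)=\frac1n\sum_{p'}\omega(p,p')F(p').$$
This operator has norm at most $1$. By (6), the normalized popular contribution to (7) is at most $|\langle W,\mathcal KW\rangle_{\mathcal V}|+O(\tau)$, with the last constant independent of $\tau$.

If $F$ is a product form, each step contributes a product form to $n\mathcal KF$, because its two sides are matchings. Hence $\mathcal KF$ is a product form. As $p$ ranges over a cluster, at most $n$ cells $p'$ are involved in total, so Lemma 9(1) shows that $\mathcal KF$ is tight. Consequently $\mathcal KW\in\overline{\mathcal T}$, and $\langle W,\mathcal KW\rangle_{\mathcal V}=0$. Letting $\tau\to0$ proves (7).

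Finally, choosing phases and applying Cauchy–Schwarz gives
$$\sum_{p\in\mathcal C_i}|\operatorname{Tr}(W(p)N_i)|\le\|N_i\|\Big(\sum_{p,p'\in\mathcal C_i}|\langle W(p),W(p')\rangle|\Big)^{1/2}.$$
Sum over the $O(n)$ clusters, apply Cauchy–Schwarz again, and use (7). ∎

### B.2 Proof of Lemma 4

In this proof write $F=A_aB_b$, with factor norms at most $L$. Set $\Gamma_A=\mathbb E\,A_a^\dagger A_a$ and $\Gamma_B=\mathbb E\,B_bB_b^\dagger$. For any matrix $N$,
$$\mathbb E\|A_aNB_b\|^2=\|\Gamma_A^{1/2}N\Gamma_B^{1/2}\|^2.\tag{8}$$
The singular values $\sigma_i$ of $\Gamma_A^{1/2}\Gamma_B^{1/2}$ lie in $[0,L^2]$ and satisfy $\frac1n\sum\sigma_i\le L^2$. Let $\nu$ be the weak limit of the measures placing mass $\sigma_i^2/n$ at each $\sigma_i$. Choose $0<t<\theta/L^2$ with $\nu(\{t\})=0$.

Let $\Xi\Sigma\Upsilon^\dagger$ be the part of the singular value decomposition above $t$, and define
$$\hat A_a=A_a\Gamma_B^{1/2}\Upsilon\Sigma^{-1},\qquad\hat B_b=\Sigma^{-1}\Xi^\dagger\Gamma_A^{1/2}B_b.$$
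These factors are bounded, and $\mathbb E\,\hat A_a^\dagger\hat A_a=\mathbb E\,\hat B_b\hat B_b^\dagger=I$. For $j=0,1$, we have $\hat A_a\Sigma^j\hat B_b=A_aN_jB_b$, where $N_j$ is bounded and $\Gamma_A^{1/2}N_j\Gamma_B^{1/2}=\Xi\Sigma^j\Upsilon^\dagger$. Thus (8) gives
$$\mathbb E\|F-F'\|^2=\frac1n\sum_{\sigma_i\le t}\sigma_i^2\le\theta.$$

Choose polynomials $q_j$ such that $q_j(\sigma^2)$ is within $\eta/10$ of $\sigma^{j-1}\mathbb I_{\{\sigma>t\}}$ in $L^2(\nu)$. Since $t$ is not an atom,
$$\lim\big\|\Gamma_A^{1/2}\big(N_j-q_j(\Gamma_B\Gamma_A)\big)\Gamma_B^{1/2}\big\|\le\eta/10.\tag{9}$$

Call $\mathbf a$ typical if $\tilde\Gamma_A=A_{\mathbf a}^\dagger A_{\mathbf a}$ is within $m^{-1/4}$ of $\Gamma_A$. Define typical $\mathbf b$ similarly, using $\tilde\Gamma_B=B_{\mathbf b}B_{\mathbf b}^\dagger$. Each exceptional set has measure at most $L^4m^{-1/2}$, by Chebyshev's inequality. Statement 1 follows for large $m$.

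Put $\mathbf F=A_{\mathbf a}B_{\mathbf b}$. We have
$$q_j(\mathbf F\mathbf F^\dagger)\mathbf F=A_{\mathbf a}\,q_j(\tilde\Gamma_B\tilde\Gamma_A)\,B_{\mathbf b},\qquad\|A_{\mathbf a}NB_{\mathbf b}\|^2=\operatorname{Tr}(N^\dagger\tilde\Gamma_AN\tilde\Gamma_B).$$
For typical tuples and bounded $N$, removing the tildes changes the right sides by $O(m^{-1/4})$. Hence (9) gives, for large $m$,
$$\|\hat A_{\mathbf a}\Sigma^j\hat B_{\mathbf b}-q_j(\mathbf F\mathbf F^\dagger)\mathbf F\|\le\eta/4.$$
The blocks of $\mathbf F$ are $F(a_i,b_{i'})/m$. If their cells lie in prescribed clusters, tightness covers the possible $\mathbf F$ by $O(1)$ balls of any chosen constant radius. Polynomials are Lipschitz in $\|\cdot\|$ on sets of bounded operator norm. Statement 2 follows. ∎

### B.3 Proof of Proposition 5

**Step 1: Constants independent of $\eta$.** Apply Lemma 1 with $\theta$ so small that $e_0\le0.005$ and $|\operatorname{Tr}(A_aB_bC_c^\circ)-1|\le0.01$ on a dense part of $E_0$. Apply Lemma 2 to this part, obtaining $X\times Y$ and $E'$. Let the constant $L$ bound all $\|C_c\|$ and $\|C_c^\circ\|$.

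Lemmas 3 and 4 give $F'=\hat A\Sigma\hat B$ with $\mathbb E\|D-F'\|^2$ as small as desired. The function $\|D-F'\|$, extended by zero, is regular, since it is an $L^2$ limit of norms of product forms. Put $e=e_0+L\|D-F'\|$. Then
$$|\delta_{abc}-\operatorname{Tr}(F'(a,b)C_c)|\le e(a,b,c)+|\operatorname{Tr}(W(a,b)C_c)|.\tag{10}$$
The cells of $E'$ with a given symbol form a cluster. Hence Markov's inequality and Lemma 3(2) give a dense $E_1\subseteq E'$ on which
$$e\le0.01,\qquad|\operatorname{Tr}(F'C_c)-1|\le0.02,\qquad|\operatorname{Tr}(F'C_c^\circ)-1|\le0.02.\tag{11}$$

Let the constant $\alpha>0$ be a lower bound for the density of $E_1$ in $X\times Y$. Choose $\rho$ so that $L\|\hat A_a\Sigma\|_{\rm op}\|\hat B_b\|_{\rm op}\le1/(1000\rho)$ for all $a,b$. Choose $\eta_0\le\alpha/10$ sufficiently small in terms of $\rho$ and the operator norm bounds, and a corresponding length $m_0$ from Lemma 4.

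**Step 2: Long tuples.** Given $\eta$, choose $\tau$ sufficiently small in terms of $\eta$ and all previous constants. Apply Lemma 4 at accuracy $\tau$ with $m=m_0m_1$, and divide each tuple into $m_1$ blocks of length $m_0$.

Call a pair of blocks *useful* if both are typical at accuracy $\eta_0$ and their leading entries form a cell of $E_1$. The mean fraction of useful block pairs over $X^m\times Y^m$ is at least $0.8\alpha$.

Using the covers in Lemma 2, define the *shape* of $\mathbf a$ by assigning a ball to each $x_{a_i}x_{a_1}^{-1}$. Define the shape of $\mathbf b$ using $y_{b_1}^{-1}y_{b_j}$. There are $O(n^{m-1})$ shapes, and a shape together with any one entry determines the tuple. Discard atypical tuples and then small shape classes. Averaging gives classes $\mathcal X,\mathcal Y$, each of size $\gtrsim n$, with mean useful fraction at least $0.7\alpha$.

Partition $\mathcal X\times\mathcal Y$ according to a covering ball for $x_{a_1}y_{b_1}$. In each part, every $(a_i,b_j)$ is confined to a cluster. By Lemma 4(2), we can refine this partition into $O(n)$ *bins*, on which both $\hat A_{\mathbf a}\hat B_{\mathbf b}$ and $\hat A_{\mathbf a}\Sigma\hat B_{\mathbf b}$ vary by at most $\tau$.

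**Step 3: Unitaries.** A bin meets each row and column of $\mathcal X\times\mathcal Y$ at most once. Each row therefore meets $\gtrsim n$ bins. A maximal family of rows sharing no bins has $O(1)$ members, and every row shares a bin with one of them. The same holds for columns. Passing to subsets of size $\gtrsim n$ with mean useful fraction at least $0.6\alpha$, we may assume that each row shares a bin with a fixed $\mathbf a^0$, and each column shares one with a fixed $\mathbf b^0$.

Suppose $(\mathbf a,\mathbf b)$ and $(\mathbf a^0,\mathbf b')$ share a bin. Multiplying on the right by $\hat B_{\mathbf b}^\dagger$ gives
$$\hat A_{\mathbf a}\Sigma^j=\hat A_{\mathbf a^0}\Sigma^ju'+O(\tau)\quad(j=0,1),\qquad u'=\hat B_{\mathbf b'}\hat B_{\mathbf b}^\dagger.$$
Here and below, the constants in $O(\tau)$ and $O(\eta_0)$ depend only on the operator norm bounds. The case $j=0$ gives $u'^\dagger u'=I+O(\tau)$, so $u'$ is within $O(\tau)$ of a unitary polar factor. Treating columns similarly, we obtain unitaries with
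$$\hat A_{\mathbf a}\Sigma^j=\hat A_{\mathbf a^0}\Sigma^ju_{\mathbf a}+O(\tau),\qquad\hat B_{\mathbf b}=v_{\mathbf b}\hat B_{\mathbf b^0}+O(\tau).\tag{12}$$
In particular, $u_{\mathbf a}v_{\mathbf b}=\hat A_{\mathbf a^0}^\dagger\hat A_{\mathbf a}\hat B_{\mathbf b}\hat B_{\mathbf b^0}^\dagger+O(\tau)$ varies by $O(\tau)$ on each bin.

The squared norm of a stack is the mean of the squared norms of its normalized blocks. Thus all but an $O(\tau)$ fraction of the blocks of each tuple satisfy (12) with error at most $\sqrt\tau$. Call these blocks *accurate*. Some fixed pair of block positions is useful and accurate for at least an $\alpha/2$ fraction of $\mathcal X\times\mathcal Y$.

Keep the tuples whose chosen block is typical and accurate, and identify each tuple with the leading entry of that block. This gives dense label sets $X_1,Y_1$, with $E_1$ of density at least $\alpha/2$ in $X_1\times Y_1$. The bins become disjoint clusters. Let $a^0,b^0$ be the corresponding entries of the base tuples, and put $U=\hat A_{a^0}\Sigma$ and $V=\hat B_{b^0}$. Individual entries satisfy (12) with error at most $\sqrt{m_0\tau}$, so
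$$L\,\|F'(a,b)-Uu_av_bV\|\le0.01\qquad\text{on all of }X_1\times Y_1.\tag{13}$$

**Step 4: Symbols.** Denote the chosen blocks by a star. Accuracy and typicality show that the two base blocks satisfy Lemma 4(1) with error $O(\eta_0)$. Hence
$$u_av_b=\hat A_{\mathbf a^0_*}^\dagger\big(\hat A_{\mathbf a_*}\hat B_{\mathbf b_*}\big)\hat B_{\mathbf b^0_*}^\dagger+O(\eta_0).$$
For cells of $E_1$ with a fixed symbol $c$, we have $d(x_ay_b,z_c)\le1$. The fixed shapes then confine each cell of the block pair to a ball of radius $801$. By Lemma 4(2) at length $m_0$, the corresponding $u_av_b$ fall into $N_0$ sets of diameter $O(\eta_0)\le\rho$. The number $N_0$ is independent of $\eta$.

For each symbol, keep the most populated set and let $w_c$ be one of its values $u_av_b$. The retained set $E_2$ has density at least $\kappa_0=\alpha/(2N_0)$ in $X_1\times Y_1$. Define
$$\phi_c(s)=\operatorname{Tr}(Uw_csVC_c).$$
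Property (c) follows from (11), (13) and the choice of $\rho$.

**Step 5: Separation.** If a unitary $w$ is within $101\rho$ of $w_c$, then (11) and (13) give $|\operatorname{Tr}(UwVC_c^\circ)|\ge1/2$. By Lemma 1(2), each $w$ is this close to at most $N_1$ of the $w_c$, with $N_1$ independent of $\eta$.

Discard the rows and columns in which $E_2$ has relative density below $\kappa_0/4$. This loses at most half of $E_2$. Fix a row $a$. For each $b$, at most $N_1$ rows $a'$ satisfy both $\|u_{a'}-u_a\|\le100\rho$ and $(a',b)\in E_2$, since they give distinct symbols with $w_c$ within $101\rho$ of $u_av_b$. Thus at most $4N_1/\kappa_0$ retained rows are this close to $a$. The same bound holds for columns.

Greedy coloring splits each of the three families into boundedly many $100\rho$-separated classes. Keep the triple of classes containing most of $E_2$. Its relative density is bounded below independently of $\eta$.

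**Step 6: The ratio set.** Discard the columns with less than half the average density. Any further restriction of the columns now preserves (a), with $\kappa$ independent of $\eta$.

The products $u_av_b$ are $r$-small, where $r=O(\tau)$. By Cauchy–Schwarz, there are $\gtrsim n^3$ quadruples with $\|u_{a'}^{-1}u_a-v_{b'}v_b^{-1}\|\le2r$. At least half of them have a pair $(a,a')$ that occurs $\gtrsim n$ times. Each pair $(b,b')$ occurs at most $n$ times. Hence a dense set of pairs $(b,b')$ has $v_{b'}v_b^{-1}$ within $4r$ of $\gtrsim n$ such ratios. By the packing principle, these ratios are $8r$-small.

Lemma 10, applied to $(v_{b'})$ and $(v_b^{-1})$, gives a dense set of columns on which $\{v_bv_{b'}^{-1}\}$ is $1600r$-small. Restrict to those columns. For small $\tau$, this proves (b).

Finally, separation makes $\Delta_s$ Latin and shows that it assigns at most one symbol to each bin. By Lemma 3(2), $|\operatorname{Tr}(W(a,b)C_c)|\le0.01$ outside $o(n^2)$ of its triples. This holds for every sequence $s$, hence uniformly in $s$. Combining (10), (13) and (c) gives (d), with error $0.01+0.01+0.02$. ∎

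## Appendix C: Proof of Proposition 6

Take $\rho,\kappa,e$ from Proposition 5, and apply it with the following choice of $\eta$:
$$J=\lceil4/\kappa\rceil,\qquad\ell=3600,\qquad k=11^{J+1}\ell,\qquad\eta=\rho/(6k).$$
Write $\pi(a,b)=u_av_b$. By repeatedly deleting the triples of rare columns and symbols, we may assume that $|E|\ge\kappa|X||Y|/2$, and that every column or symbol occurring in $E$ occurs at least $\mu n$ times, for a constant $\mu>0$. In particular, $|E|\ge\mu^2n^2$.

Choose $\theta$ with $5Jk^2\theta\le\mu^2/2$, and fix the coloring and the set $\mathcal G$ of (2).

### C.1 Almost Periods

Partition $X\times Y$ into $N=O(n)$ parts, on each of which the row and column colors are fixed and $\pi$ has diameter at most $2\eta$. By separation, a part meets each row and column at most once.

Let $\lambda$ be the uniform distribution on $X\times Y$. For $\mathbf b\in Y^m$, let $\lambda_{\mathbf b}$ be the distribution of $(a,b_i)$ with $a$ and $i$ uniform. For random $\mathbf b$, the mass that $\lambda_{\mathbf b}$ gives a part is an average of $m$ independent variables in $[0,1/|X|]$, with mean its $\lambda$-mass. The two induced distributions on parts therefore have expected total variation distance at most $N/(|X|\sqrt m)$. For a large constant $m$, there are thus $\gtrsim n^m$ tuples for which this distance is at most $\theta$ and $b_1$ occurs in $E$.

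Classify these tuples by the colors of their entries and by covering balls of radius $\eta$ for the ratios $v_{b_i}v_{b_1}^{-1}$. There are $O(n^{m-1})$ classes, so some class has $\gtrsim n$ members. Its members have distinct first entries, which form a dense set $Y_*$. Put
$$S=\{v_b^{-1}v_{b'}:b,b'\in Y_*\}.$$

Let $s=v_{b_1}^{-1}v_{b_1'}$, where $\mathbf b,\mathbf b'$ belong to this class. Then $\|v_{b_i}s-v_{b_i'}\|\le2\eta$ for every $i$. Couple successively $\lambda$, $\lambda_{\mathbf b}$, $\lambda_{\mathbf b'}$ and $\lambda$, matching parts in the outer steps and matching $(a,i)$ in the middle step. This gives uniformly distributed cells $p,p'$ which, with probability at least $1-2\theta$, have the same colors and satisfy $\|\pi(p')-\pi(p)s\|\le6\eta$.

Compose $k$ such couplings. A coupling of $\lambda$ with itself is an average of permutations, by Birkhoff's theorem. Hence each $s\in S^k$ admits a permutation $\sigma_s$ of $X\times Y$ such that, outside $2k\theta n^2$ cells,
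$$\sigma_sp\text{ has the colors of }p,\qquad\|\pi(\sigma_sp)-\pi(p)s\|\le\rho.\tag{14}$$

For $t=(p,c)\in E$, write $t^s=(\sigma_sp,c)$. Call $t$ *reliable for $s$* if
$$\|\pi(\sigma_sp)-w_cs\|\le2\rho,\qquad|\delta(t^s)-\phi_c(s)|\le0.06.\tag{15}$$
Apply (2) to $E$, then (14), then (2) and property (d) to $\Delta_s$. The number of unreliable triples is at most $(2k+2)\theta n^2+o(n^2)\le5k\theta n^2$.

If $\|s-s'\|>5\rho$, the first inequality in (15) shows that the shifted reliable triples for $s$ and $s'$ are disjoint. Each set has at least $|E|/2$ members, and there are $n^3$ triples in all. Therefore
$$S^k\text{ contains at most }O(n)\text{ points at mutual distance }>5\rho.\tag{16}$$

### C.2 Discreteness

For $r\le k$, let $\Lambda_r$ be the set of endpoints of chains $I=s_0,s_1,\dots,s_r$ in $S^r$ with $\|s_{i+1}-s_i\|\le5\rho$.

Fix such a chain, and suppose $t=(p,c)$ is reliable for $s_1,\dots,s_r$. By (c), $\phi_c$ starts within $0.05$ of $1$ and changes by at most $0.005$ per step. By (15), it is always within $0.06$ of $0$ or $1$. It must therefore stay near $1$. Thus, for every $s\in\Lambda_k$, all but $5k^2\theta n^2$ triples of $E$ are reliable for $s$ and satisfy
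$$|\phi_c(s)-1|\le0.06,\qquad\delta(t^s)=1.\tag{17}$$
Each $s\in\Lambda_k$ consequently accounts for at least $|E|/2\ge\kappa|X||Y|/4$ supported triples over $X\times Y$. There are only $|X||Y|$ such triples. By the same disjointness,
$$\Lambda_k\text{ contains at most }J\text{ points at mutual distance }>5\rho.\tag{18}$$

Put $r_i=11^i\ell$. Suppose that for each $0\le i\le J$ there is $s_i\in(\Lambda_{10r_i}\setminus\Lambda_{r_i})\cap S^\ell$. For $i<j$ we have $s_i\in\Lambda_{r_j-1}$, so $\|s_i-s_j\|>5\rho$, since otherwise $s_j\in\Lambda_{r_j}$. This contradicts (18). Hence some $r\ge\ell$ satisfies
$$\Lambda:=\Lambda_r\cap S^\ell=\Lambda_{10r}\cap S^\ell.$$

Bi-invariance gives $\Lambda_r^{-1}=\Lambda_r$, $\Lambda_r\Lambda_{r'}\subseteq\Lambda_{r+r'}$, and $g\Lambda_rg^{-1}\subseteq\Lambda_{r+2j}$ for $g\in S^j$. So $\Lambda$ is symmetric and has the following closure property:

> A product of at most four conjugates of elements of $\Lambda$ by elements of $S^{1200}$ belongs to $\Lambda$ whenever it belongs to $S^\ell$.

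### C.3 The Quotient

On $S^{1200}$, write $g\sim g'$ if $g^{-1}g'\in\Lambda$. By closure, this is an equivalence relation. On the quotient $\mathbb G$, define $[g]^{-1}=[g^{-1}]$, and declare $[g][h]=[f]$ if $f^{-1}gh\in\Lambda$.

Closure shows that inversion is well defined and that the product has at most one value. Independence of representatives follows from
$$f'^{-1}g'h'=(f'^{-1}f)\,(f^{-1}gh)\,\big(h^{-1}(g^{-1}g')h\big)\,(h^{-1}h').$$
For associativity, suppose $[g][h]=[p]$, $[p][j]=[x]$, $[h][j]=[q]$ and $[g][q]=[y]$. Then
$$x^{-1}y=(x^{-1}pj)\,\big(j^{-1}(p^{-1}gh)j\big)\,(q^{-1}hj)^{-1}\,(y^{-1}gq)^{-1}\in\Lambda.$$
Cancellation follows from closure in the same way. Thus $\mathbb G$ is a local group. Elements within $5\rho$ of each other are equivalent, so (16) gives $|\mathbb G|=O(n)$.

### C.4 Placing the Table in the Quotient

By (18), $\Lambda$ is covered by at most $J$ balls of radius $5\rho$, with centers $h_i\in\Lambda$. Call a symbol occurring in $E$ *bad* if $|\phi_c(h_i)-1|>0.06$ for some $i$. By (17), there are at most $5Jk^2\theta n/\mu\le\mu n/2$ bad symbols. The triples of $E$ whose column lies in $Y_*$ and whose symbol is not bad therefore form a dense set.

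By Cauchy–Schwarz, $\gtrsim n^3$ pairs of these triples share a part of the partition in C.1. Hence, for some row $a_0$, a dense set $E_*$ of them shares a part with such a triple in row $a_0$. Restrict all three label sets to the labels occurring in $E_*$.

Fix $b_0\in Y_*$, and put $g=u_{a_0}v_{b_0}$ and $s_b=v_{b_0}^{-1}v_b\in S$. For each row $a$, choose $b,b'\in Y_*$ with $\|u_av_b-u_{a_0}v_{b'}\|\le2\eta$, and set $t_a=s_{b'}s_b^{-1}\in S^2$. Then
$$\|u_av_b-g\,t_as_b\|\le2\eta\qquad\text{for all retained }a,b.$$
For each symbol $c$, choose a triple $(a,b,c)\in E_*$ and set $f_c=t_as_b\in S^3$. Then $\|w_c-gf_c\|\le\rho+2\eta$. For all retained $a,b,c$, it follows that
$$\big\|u_av_b-w_c\,(f_c^{-1}t_as_b)\big\|\le\rho+4\eta\le2\rho.\tag{19}$$

Let $P_0=\{(a,b,c):[t_a][s_b]=[f_c]\}$. On $E_*$, (19) puts $f_c^{-1}t_as_b$ within $3\rho$ of $I$, and hence in $\Lambda$. Thus $E_*\subseteq P_0$. Conversely, (19) puts each triple of $P_0$ in some $\Delta_{h_i}$. Since its symbol is not bad, property (d) gives
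$$\delta=1\text{ on all but }o(n^2)\text{ triples of }P_0\cap\{e\le0.02\}.\tag{20}$$

The families $(t_a),(s_b),(f_c)$ are $90\rho$-separated, so their maps to $\mathbb G$ are at most $J$-to-one by (18). Pass to a box containing a dense part of $E_*$ on which all three maps are injective.

### C.5 Passing to a Group

Let $\mathbb A_0$ be the image of $S^3$ in $\mathbb G$. It has size $\gtrsim n$, since it contains the classes $[s_b]$. A maximal disjoint family of translates $x\mathbb A_0$, with $x\in\mathbb A_0^4$, has $O(1)$ members, and the corresponding translates of $\mathbb A_0^2$ cover $\mathbb A_0^4$. Products of $200$ elements of $\mathbb A_0^2$ are defined. Fact C therefore applies to $\mathbb A_0^2$, giving $\mathbb A'\subseteq\mathbb A_0^8$ of size $\gtrsim n$ and an injection $\iota$ into a group.

Choose $x,y$ independently and uniformly from $\mathbb A_0^9$. Each triple satisfies $[t_a]\in x\mathbb A'$ and $[s_b]\in\mathbb A'y$ with probability $\gtrsim1$. Fix a choice that retains a dense part of $E_*$. On the labels of that part, define
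$$\alpha(a)=\iota(x^{-1}[t_a]),\qquad\beta(b)=\iota([s_b]y^{-1}),\qquad\gamma(c)=\iota(x^{-1}[f_c]y^{-1}).$$
The set $\iota(\mathbb A')$ is symmetric, has size $\gtrsim n$, and has square of size $O(n)$. These maps therefore define an $O(1)$-patch $P_1\subseteq P_0$ with $P_1\cap E$ dense.

Finally, apply (2) to $P_1$ with a new constant $\theta'$, obtaining a union $\mathcal G'$ of $O(1)$ disjoint boxes. By (a) and (20),
$$|P_1\cap\mathcal G'\cap E_0|\ge|P_1\cap E|-\theta'n^2,\qquad|(P_1\cap\mathcal G')\setminus\operatorname{supp}\delta|\le2\theta'n^2.$$
For small $\theta'$, the sum of $\varepsilon|P\cap E_0|-|P\setminus\operatorname{supp}\delta|$ over the restrictions $P$ of $P_1$ to these boxes is $\gtrsim n^2$. One of these restrictions is the required patch. ∎
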